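\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{discussion}{Discussion}

\newcommand{\bX}{\mathsf{X}}
\newcommand{\bY}{\mathsf{Y}}
\newcommand{\bZ}{\mathsf{Z}}
\newcommand{\bU}{\mathsf{U}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
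\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vY}{\mathbf{Y}}
\newcommand{\lapp}{\ell_{\rm app}}
\newcommand{\einf}{\epsilon_{\rm inf}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Actor-Critic for POMDPs without Concentrability:\\
Polynomial Sample Complexity and a Computational Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite-time analyses of natural actor-critic methods assume that a linear critic can approximate the action values of the actor's softmax policies, and that a concentrability coefficient is bounded. We ask whether the second assumption can be replaced by exploration. Statistically, it can. For any partially observed Markov decision process (POMDP) with horizon $H$, any internal state and any $d$ features, we find a finite-state controller from $\widetilde{\cO}(d^4H^3/\epsilon^2)$ episodes whose suboptimality is at most $\epsilon$ plus $\widetilde{\cO}(dH)$ times the sum of the approximation and inference errors. The critic has to be accurate only for the actor's own policies, and no completeness, mixing or coverage condition is used. Computationally, it cannot. Under the learning with errors assumption, no polynomial-time algorithm has such a guarantee. This holds in fully observed problems with polynomially many controls, even when the action values of all softmax policies are linear up to a uniform error below any prescribed inverse polynomial of the dimension, horizon and parameter norm.
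\end{abstract}

\section{Introduction}\label{sec:intro}

A finite-state controller for a partially observed Markov decision process (POMDP) compresses the past into an internal state, and acts on that state together with the latest observation. Cayci, He and Srikant \cite{CHS} gave a finite-time analysis of the natural actor-critic (NAC) method for such controllers, with a log-linear (softmax) actor and a linear critic that share their features. Their bound contains a statistical error, a function approximation error, and an inference error caused by the limited memory. The first two are multiplied by a \emph{concentrability coefficient}, which compares the visitation distribution of the optimal controller with those of the iterates. Coefficients of this kind also appear in the theory of natural policy gradient for Markov decision processes (MDPs) \cite{KL,AKLM}.

Bounded concentrability amounts to assuming that exploration has already been done. The coefficient can be exponential in the horizon, and \cite{CHS} points out a further difficulty under partial observability: a larger memory lowers the inference error but enlarges the space that must be covered. One would therefore like to keep the representation assumption and drop the coverage assumption.

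The representation assumption in these analyses is modest, since it concerns only the policies that the actor can express. Existing exploration methods with linear value functions ask for more, such as closure under Bellman backups \cite{ZLKB}, linear values for all policies \cite{WGS}, or linear values after a bonus is added to the reward \cite{PCPG}. If one asks for less, namely that the optimal action values be linear, exponentially many samples are needed \cite{WAS,WWK}. This paper treats the assumption that lies in between, which is the one that actor-critic methods use. We show that it is sufficient for sample-efficient exploration and, under a standard cryptographic hypothesis, insufficient for computationally efficient exploration.

\subsection{Main Contributions}

\textbullet~\textbf{Polynomial sample complexity without concentrability.} Let the actor choose a decision rule for each stage from an arbitrary finite class, and suppose that a linear critic has small bias for the resulting policies. Theorem~\ref{thm:general} shows that a near-best policy in the class can be learned from polynomially many ordinary episodes. For log-linear finite-state controllers, Theorem~\ref{thm:loglinear} gives near-optimality among \emph{all} history-dependent policies from $\widetilde{\cO}(d^4H^3/\epsilon^2)$ episodes. The bound does not depend on the number of hidden states, observations, internal states or controls.

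\textbullet~\textbf{A computational barrier for softmax actors.} Theorem~\ref{thm:hard} constructs MDPs in which every log-linear policy, at every temperature, has an action-value function that is uniformly close to a linear one. The optimal value is at least $1/2$. Under the learning with errors (LWE) assumption, every polynomial-time learner obtains negligible value. Hence no efficient exploration scheme removes concentrability from the NAC guarantee while keeping its form. The result also holds in the discounted setting of \cite{CHS,AKLM}.

\subsection{Related Work}

\textbf{RL for POMDPs:} Finite-memory learning under filter stability is studied in \cite{KY,CHS,AES,JK}, with coverage or mixing conditions in place of exploration. Exploration is handled in \cite{GMR22} for tabular observable POMDPs, and in \cite{Uehara} for actor and critic classes whose Bellman errors all have a bilinear form. We assume no such structure.

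\textbf{Exploration with linear value functions:} Under linear Bellman completeness, polynomial sample complexity is due to Zanette et al.\ \cite{ZLKB}. Polynomial time was obtained for a constant number of controls in \cite{GM}, and recently for general finite control sets by Fan \cite{Fan}. When \emph{every} policy has linear action values, Weisz, Gy\"orgy and Szepesv\'ari \cite{WGS} proved a polynomial sample bound. Efficient algorithms for that setting are known given a classification oracle \cite{Mhammedi}, deterministic dynamics \cite{KZW}, or offline data with concentrability \cite{Zheng}.

The work \cite{WGS} is the closest to our upper bound. Its analysis applies realizability to auxiliary policies whose behavior is tuned state by state, and such policies are not log-linear. We borrow from it the idea that an observed failure of linearity exposes a direction that can be ignored. Our use of optimism and average Bellman errors follows \cite{OLIVE,ZLKB}.

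\textbf{Lower bounds:} Kane et al.\ \cite{KLLM} proved computational hardness when the optimal value functions are linear. Karimi and Tan \cite{KT} proved hardness under realizability for a greedy or softmax policy class that is parameterized separately from the critic. These results hold even with a simulator. In our instances the actor and critic share their features, so the problem is easy once a good sampling distribution is supplied, and the difficulty lies in finding one. Cryptographic obstacles to exploration were found for block MDPs in \cite{GMR24}. Our construction uses two known ideas: lattice samples lie near hidden parallel hyperplanes \cite{Regev,CLWE}, and an uninformed controller can be made to lose a constant factor in every round \cite{WAS,WWK}.

\subsection{Notation}
We write $[n]=\{1,\ldots,n\}$, $\|x\|$ for the Euclidean norm, $\|x\|_\Sigma=\sqrt{x^\top\Sigma x}$, and $\|\cdot\|_{\rm TV}$ for the total variation distance. The inner product of two matrices is taken entrywise. The notation $\widetilde{\cO}$ hides factors polylogarithmic in $d$, $H$, $R$ and $1/\epsilon$. A function of $n$ is \emph{negligible} if it is $\cO(n^{-c})$ for every constant $c$.

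\section{POMDPs and Finite-State Controllers}\label{sec:model}

An episode has $H$ stages. The hidden state, observation and control take values in finite sets $\bX$, $\bY$ and $\bU$, where $|\bU|\ge2$ and the first two sets may depend on the stage. The state $X_1$ has a fixed distribution, and
\[
Y_h\sim\Phi_h(\cdot|X_h),\qquad X_{h+1}\sim\mathcal{P}_h(\cdot|X_h,U_h).
\]
The rewards $r_h=r_h(X_h,U_h)$ are nonnegative and sum to at most one along every path. The controller keeps an internal state in a finite set $\bZ$. It starts at a fixed $Z_1$ and is updated by a known kernel, $Z_{h+1}\sim\varphi(\cdot|Z_h,Y_h,U_h)$. We put $I_h=(Y_h,Z_h)$.

The learner does not know the model. It may run episodes from the beginning and record the observations, internal states, controls and rewards. It has no other access to the system.

\subsection{Value Functions and Beliefs}
An \emph{admissible policy} draws $U_h$ according to the history $\cH_h=(I_1,U_1,\ldots,U_{h-1},I_h)$. Its value is $\cV(\pi)=\bE^\pi[\sum_h r_h]$, and $\cV^*$ is the largest such value. The \emph{belief} is $b_h=\bP(X_h=\cdot|\cH_h)$.

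A \emph{finite-state controller} (FSC) is a sequence of decision rules $\pi=(\pi_1,\ldots,\pi_H)$ with $U_h\sim\pi_h(\cdot|I_h)$. Its action-value function is
\[
\cQ_h^\pi(x,i,u)=\bE^\pi\Big[\sum_{h'\ge h}r_{h'}\,\Big|\,X_h=x,\ I_h=i,\ U_h=u\Big]\in[0,1].
\]
This function depends on $\pi$ only through $\pi_{h+1},\ldots,\pi_H$.

\subsection{Linear Critics}
We are given features $\psi_h(u,i)\in\bR^d$ with $\|\psi_h(u,i)\|\le1$, and constants $2\le B\le R$. The critic at stage $h$ ranges over
\[
\cW_h=\big\{w\in\bR^d:\ \|w\|\le R,\ \ |\ip{w}{\psi_h(u,i)}|\le B\ \text{ for all }u,i\big\}.
\]
The choice $B=2$ gives the best bounds. The choice $B=R$ makes $\cW_h$ a ball, so that the set of possible feature vectors need not be known in advance.

\begin{definition}[Critic bias]\label{def:bias}
For a class of FSCs of the form $\Pi=\Pi_1\times\cdots\times\Pi_H$, let
\[
\ell(\Pi)=\sup_{\pi\in\Pi}\ \max_{h\in[H]}\ \min_{w\in\cW_h}\ \sup_{\mu\in\Pi}\ \Big|\bE^\mu\big[\cQ_h^\pi(X_h,I_h,U_h)-\ip{w}{\psi_h(U_h,I_h)}\big]\Big|.
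\]
\end{definition}

Only policies in $\Pi$ occur in this definition, and the absolute value is outside the expectation.

\subsection{Log-Linear Controllers}
For $\theta=(\theta_1,\ldots,\theta_H)\in(\bR^d)^H$, the \emph{log-linear} FSC $\pi_\theta$ is given by
\[
\pi_{\theta,h}(u|i)\ \propto\ \exp\ip{\theta_h}{\psi_h(u,i)}.
\]
Following \cite{CHS}, we separate the error due to the features from the error due to the memory.

\begin{definition}[Approximation and inference errors]\label{def:errors}
Fix any reference beliefs $\bar b_h(\cdot|i)$ on $\bX$, which need not be known. Let $\bar\cQ_h^\pi(u,i)=\sum_x\bar b_h(x|i)\cQ_h^\pi(x,i,u)$, and define
\begin{align*}
\lapp&=\sup_\theta\ \max_h\ \min_{\|w\|\le R}\ \max_{u,i}\ \big|\bar\cQ_h^{\pi_\theta}(u,i)-\ip{w}{\psi_h(u,i)}\big|,\\
\einf&=\max_h\ \sup_{\mu\text{ admissible}}\ \bE^\mu\big\|b_h-\bar b_h(\cdot|I_h)\big\|_{\rm TV}.
\end{align*}
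\end{definition}

In an MDP we have $I_h=X_h$, and we take $\bar b_h(\cdot|i)$ to be the point mass at $i$. Then $\einf=0$, and $\lapp$ is the uniform error of approximating the action values of log-linear policies.

\section{An Optimistic Actor-Critic Method with Cuts}\label{sec:alg}

Let $\Pi=\Pi_1\times\cdots\times\Pi_H$ be finite. For a decision rule $\sigma$, write $\psi_h(\sigma,i)=\sum_u\sigma(u|i)\psi_h(u,i)$. By convention $\psi_{H+1}=0$, $\cW_{H+1}=\{0\}$, and $\Pi_{H+1}$ has one element.

\subsection{Empirical Temporal Differences}
A \emph{batch} $\sD$ consists of $N$ independent episodes of one policy in $\Pi$, and $\widehat\bE_\sD$ denotes the average over it. Define the mean feature and the mean backup by
\[
v_h(\sD)=\widehat\bE_\sD\big[\psi_h(U_h,I_h)\big],\qquad
T_h(\sD,\sigma,w')=\widehat\bE_\sD\big[r_h+\ip{w'}{\psi_{h+1}(\sigma,I_{h+1})}\big].
\]
The rule $\sigma$ need not be the one that generated $\sD$. For an actor $\pi$ and a critic $w=(w_1,\ldots,w_{H+1})$, the mean temporal difference is
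\[
\cE_h(\sD,\pi,w)=\ip{v_h(\sD)}{w_h}-T_h(\sD,\pi_{h+1},w_{h+1}).
\]

\subsection{The Algorithm}
For each stage $h$, Algorithm~\ref{alg:main} maintains a list $\cD_h$ of batches and a list $\cG_h$ of affine functions on $\bR^d$, which we call \emph{cuts}. It selects the actor and critic that predict the largest value subject to
\begin{equation}\label{eq:constraints}
|\cE_h(\sD',\pi,w)|\le\alpha\ \ \text{for }\sD'\in\cD_h,\qquad
|g(w_{h+1})|\le3\sqrt K\alpha\ \ \text{for }g\in\cG_h,\qquad h\in[H].
\end{equation}
It then tests the prediction on a new batch. Every failed test extends one list.

\begin{algorithm}[ht]
\caption{Optimistic actor-critic with cuts}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} class $\Pi$, tolerance $\alpha$, regularizer $\lambda$, list bound $K$, batch size $N$.
\STATE Collect a batch $\sD_0$ with any policy in $\Pi$. Let all lists be empty.
\LOOP
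\STATE Choose $(\pi,w)\in\Pi\times\prod_h\cW_h$ that maximizes $\widehat\bE_{\sD_0}\ip{w_1}{\psi_1(\pi_1,I_1)}$ subject to \eqref{eq:constraints}.\label{line:opt}
\STATE Collect a batch $\sD$ with $\pi$.
\STATE If $|\cE_h(\sD,\pi,w)|\le12K\alpha$ for all $h$, \textbf{return} $\pi$. Otherwise fix an $h$ at which this fails.
\STATE Let $\Sigma=\lambda I+\sum_{\sD'\in\cD_h}v_h(\sD')v_h(\sD')^\top$.
\IF{$\|v_h(\sD)\|_{\Sigma^{-1}}>1$}
\STATE Append $\sD$ to $\cD_h$.
\ELSE
\STATE Let $c_{\sD'}=v_h(\sD')^\top\Sigma^{-1}v_h(\sD)$ for $\sD'\in\cD_h$.
\STATE Append to $\cG_h$ the cut $g(\cdot)=T_h(\sD,\pi_{h+1},\cdot)-\sum_{\sD'\in\cD_h}c_{\sD'}T_h(\sD',\pi_{h+1},\cdot)$.
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{discussion}
\textbf{Why are cuts needed?} Under Bellman completeness, a mean temporal difference is a linear function of the mean feature. A failed test then always reveals a new feature direction. Without completeness, a wrong critic can fail on a batch whose mean feature is a combination of old ones, and storing that batch need not make progress.

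\smallskip\noindent
\textbf{Why are cuts valid?} Consider the policy that uses the current rule $\pi_{h+1}$ for one stage and then switches to the best policy in $\Pi$. It belongs to $\Pi$, so its action values at stage $h$ are linear up to the bias. They are also the backup, under $\pi_{h+1}$, of the best policy's critic at stage $h+1$. The mean backup of that critic therefore respects every linear relation among mean features, while the backup of the failed critic violates one. Once $\pi_{h+1}$ is frozen, this distinction is affine in the critic, so it can be made only $\widetilde{\cO}(d)$ times.
\end{discussion}

\section{Sample and Computational Complexity without Concentrability}\label{sec:results}

\subsection{Finite-Time Bounds for General Actors}
Fix $\epsilon,\delta\in(0,1)$ and a number $\bar\ell\ge0$. We set
\begin{equation}\label{eq:params}
\alpha_0=\frac{\epsilon}{15HK},\qquad \alpha=2\bar\ell+\alpha_0,\qquad \lambda=\frac{\alpha_0^2}{R^2},
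\end{equation}
where $K$ is the least positive integer for which these values satisfy $2^K>(1+4K^2/\lambda)^d$. Thus $K=\cO(d\log(dHR/\epsilon))$. The batch size $N$ is given in \eqref{eq:batch}.

\begin{theorem}[Exploration with a linear critic]\label{thm:general}
Let $\Pi=\Pi_1\times\cdots\times\Pi_H$ with $|\Pi_h|\le P$ for all $h$, and suppose that $\ell(\Pi)\le\bar\ell$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} stops after
\[
\widetilde{\cO}\Big(\frac{B^2d^3H^3\big(d+\log(P/\delta)\big)}{\epsilon^2}\Big)
\]
episodes and returns $\widehat\pi\in\Pi$ with
\[
\max_{\pi\in\Pi}\cV(\pi)-\cV(\widehat\pi)\le\epsilon+30HK\bar\ell.
\]
\end{theorem}

\subsection{Global Optimality for Log-Linear Controllers}

\begin{theorem}[Sample complexity for log-linear FSCs]\label{thm:loglinear}
Suppose that $\lapp+\einf\le\bar\ell$. Run Algorithm~\ref{alg:main} with accuracy $\epsilon/2$ on the finite class of log-linear FSCs specified in Appendix~\ref{app:loglinear}. With probability at least $1-\delta$, it uses
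\[
\widetilde{\cO}\Big(\frac{B^2d^3H^3\big(d+\log(1/\delta)\big)}{\epsilon^2}\Big)
\]
episodes and returns a log-linear FSC $\widehat\pi$ with
\[
\cV^*-\cV(\widehat\pi)\le\epsilon+32HK\bar\ell=\epsilon+\widetilde{\cO}(dH)\,\bar\ell.
\]
Any $B\in[2,R]$ may be used.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:upper}.

\begin{discussion}
We compare Theorem~\ref{thm:loglinear} with earlier bounds.
\begin{itemize}[leftmargin=*]
\item \emph{Memory.} The size of $\bZ$ does not appear. For a fixed number of features, a larger memory therefore has no statistical cost. For example, suppose that $\|\Phi_hb-\Phi_hb'\|_1\ge\rho\|b-b'\|_1$ for all distributions $b,b'$ on $\bX$. By the belief contraction theorem of \cite{GMR23}, a sliding window of length $\cO(\rho^{-4}\log(|\bX|/\epsilon'))$ then gives $\einf\le\epsilon'$.

\item \emph{Errors.} In \cite{CHS} the approximation error is measured on-policy and the inference error is measured under the optimal controller. Definition~\ref{def:errors} is uniform in both respects. An on-policy approximation error cannot suffice without concentrability. In a combination lock with zero features, the only log-linear policy is the uniform one and its on-policy error is exponentially small, yet learning takes exponentially many episodes. Some amplification of $\lapp$ by a power of $d$ is also unavoidable \cite{DKWY}.

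\item \emph{MDPs.} If each stage has a reward in $[0,1]$, rescaling gives $\widetilde{\cO}(d^4H^6/\epsilon^2)$ transitions. The bound in \cite{WGS} is $\widetilde{\cO}(d^7H^{11}/\epsilon^2)$, and it requires linear action values for all policies.
\end{itemize}
\end{discussion}

\subsection{A Computational Lower Bound for Log-Linear Controllers}
Line~\ref{line:opt} of Algorithm~\ref{alg:main} is a nonconvex problem. We now show that no other method attains the same guarantee efficiently. A \emph{polynomial-time learner} is a randomized algorithm that runs episodes and outputs a circuit implementing an admissible policy. Its running time is polynomial in $d$, $H$, $R$, $|\bU|$ and the bit length of an observation. It is not restricted to log-linear policies or linear critics.

\begin{assumption}[LWE]\label{ass:lwe}
There are distributions $\chi_n$ on $\{-n,\ldots,n\}$, with rational probabilities computable in time polynomial in $n$, such that the following holds for every integer $\kappa\ge3$ and $L=2n^\kappa$. Let $\vs\sim\chi_n^{\otimes n}$. No randomized polynomial-time algorithm distinguishes, with non-negligible advantage, independent samples
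\[
\big(\va,\ \ip{\va}{\vs}+e\bmod 2L\big),\qquad \va\text{ uniform in }\mathbb{Z}_{2L}^n,\quad e\sim\chi_n,
\]
from independent uniform elements of $\mathbb{Z}_{2L}^{n+1}$.
\end{assumption}

This is decisional LWE \cite{Regev} with polynomial modulus, in the normal form in which the secret follows the error distribution \cite{ACPS,BLPRS}. One takes $\chi_n$ to be a discrete Gaussian of width $\Theta(\sqrt n)$. Truncating it to $[-n,n]$ and rounding its probabilities changes it negligibly.

\begin{theorem}[Hardness of exploration]\label{thm:hard}
For every integer $c\ge1$ there are families $\mathfrak M_n$ of finite MDPs with the following properties for all large $n$. The members of $\mathfrak M_n$ share one polynomial-time feature map and parameters $d,H,R,|\bU|\ge n$. These parameters and the bit length of a state are polynomial in $n$. Moreover:
\begin{enumerate}[label=(\roman*)]
\item Every member satisfies $\einf=0$ and
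\[
\lapp\le(dHR)^{-c}\,|\bU|^{-1+1/c}.
\]
\item Every member satisfies $\sup_\theta\cV(\pi_\theta)\ge1/2$.
\item Under Assumption~\ref{ass:lwe}, for every polynomial-time learner, the minimum of $\bE[\cV(\widehat\pi)]$ over $\mathfrak M_n$ is negligible in $n$.
\end{enumerate}
The same holds for $\gamma$-discounted MDPs and stationary log-linear policies, with $H=1/(1-\gamma)$ and with $1/(2e)$ in place of $1/2$.
\end{theorem}

The proof is in Appendices~\ref{app:menus} and \ref{app:hard}.

\begin{corollary}\label{cor:gap}
Under Assumption~\ref{ass:lwe}, there is no constant $c\ge1$ for which a polynomial-time learner, given a bound $\bar\ell\ge\lapp$, guarantees in all MDPs that
\[
\cV^*-\bE[\cV(\widehat\pi)]\le\tfrac14+(dHR\log|\bU|)^c\,\bar\ell^{\,1/c}.
\]
The same is true if the last term is replaced by $(dHR)^c|\bU|^{1-1/c}\,\bar\ell$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:hard} with $\lceil3c^2\rceil$ in place of $c$, and let $\bar\ell$ be the bound in (i). Since $\log|\bU|\le dHR$ for large $n$, both error terms tend to zero. This contradicts (ii) and (iii).
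\end{proof}

\begin{discussion}
We comment on the meaning of Theorem~\ref{thm:hard} and on its proof.
\begin{itemize}[leftmargin=*]
\item \emph{The obstacle is the computation needed to explore.} For $c\ge2$, Theorem~\ref{thm:loglinear} with $B=R$ solves these instances to any constant accuracy from polynomially many episodes. Optimization is not the obstacle either. The Q-NPG bounds of \cite[Section~6]{AKLM} involve only the approximation error of log-linear policies and a relative condition number of the sampling distribution, and a sampling distribution with condition number at most $d$ always exists.

\item \emph{The instance.} An episode is divided into rounds. In each round the controller earns a hidden score, which is linear in the features of its controls. The score determines how many valuable controls are offered in the next round, and only the last score is paid. After a successful round, the offers are made openly. Otherwise the episode falls idle with probability $1/2$, the score is doubled, and the offers are encrypted. For a log-linear policy the two treatments give almost the same expected next score, and this makes its action values almost linear. An efficient learner finds out nothing about its score, so it stays in the second regime, where it survives $n$ rounds with probability $2^{-n}$.

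\item \emph{Why encryption preserves linearity.} A valuable control lies just off the centroid of a cloud of other controls. A softmax policy can single it out only if the cloud is almost flat in the direction of the policy parameter. We build the clouds from LWE samples, so that they are flat in one secret direction with inverse-polynomial probability. On flat clouds the offer is made faithfully. On the other clouds it is scrambled, which hides the score from the learner and has almost no effect on any fixed log-linear policy.
\end{itemize}
\end{discussion}

\section{Conclusion}
A linear critic that is accurate for the actor's own policies carries enough information for exploration, in POMDPs as well as in MDPs. Using this information is, in general, as hard as solving LWE. An efficient actor-critic method with guarantees of the usual form must therefore assume either coverage or more about the representation.

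Two cases remain open. First, the upper bounds use a separate actor parameter at each stage, and we do not know whether they hold for a discounted problem in which only stationary log-linear policies have linear values. Second, the approximation error in the lower bound is small but positive. Theorem~\ref{thm:hard} does not exclude an efficient algorithm that requires $\lapp$ to be zero, or to be polynomially smaller than $1/|\bU|$.

\appendix

\section{Analysis of Algorithm~\ref{alg:main}}\label{app:upper}

\subsection{Proof of Theorem~\ref{thm:general}}
We use the elliptical potential argument (see, e.g., \cite{APS}) in the following form.

\begin{lemma}\label{lem:potential}
There are no vectors $x_1,\ldots,x_K\in\bR^d$ of norm at most $2\sqrt K$ such that $\|x_t\|_{\Sigma_{t-1}^{-1}}>1$ for all $t$, where $\Sigma_t=\lambda I+\sum_{s\le t}x_sx_s^\top$.
\end{lemma}

\begin{proof}
For such vectors, $\det\Sigma_t=(1+\|x_t\|^2_{\Sigma_{t-1}^{-1}})\det\Sigma_{t-1}>2\det\Sigma_{t-1}$. The eigenvalues of $\Sigma_K$ are at most $\lambda+4K^2$. Hence $2^K<(1+4K^2/\lambda)^d$, contrary to the choice of $K$.
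\end{proof}

\paragraph{Concentration.}
Put $\psi_0=0$, $r_0=0$ and $\cW_0=\{0\}$. For $0\le h\le H$, $\sigma\in\Pi_{h+1}$, $w\in\cW_h$ and $w'\in\cW_{h+1}$, consider
\begin{equation}\label{eq:td}
\ip{w}{\psi_h(U_h,I_h)}-r_h-\ip{w'}{\psi_{h+1}(\sigma,I_{h+1})}.
\end{equation}
This variable is bounded by $3B$ in absolute value, and it is $1$-Lipschitz in each of $w$ and $w'$. Each set $\cW_h$ has an $(\alpha_0/8)$-net of size at most $(1+16R/\alpha_0)^d$. Let
\begin{equation}\label{eq:batch}
N=\Big\lceil c_0B^2\alpha_0^{-2}\Big(d\log\frac{R}{\alpha_0}+\log\frac{HKP}{\delta}\Big)\Big\rceil
\end{equation}
for a large absolute constant $c_0$. Apply Hoeffding's inequality to each batch, conditionally on the earlier ones, and take a union bound over the nets. With probability at least $1-\delta$, in each of the first $2HK$ batches, all empirical means of \eqref{eq:td} are within $\alpha_0$ of their expectations. We work on this event, and we will see that no further batches are used.

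\paragraph{The reference critic.}
For each $\pi\in\Pi$ and each $h$, fix a minimizer $w_h^\pi$ in Definition~\ref{def:bias}, and put $w_{H+1}^\pi=0$. Let $\pi^\circ$ maximize $\cV$ over $\Pi$, and write $w^\circ=w^{\pi^\circ}$. For $\sigma\in\Pi_{h+1}$, let $\pi^\sigma\in\Pi$ be $\pi^\circ$ with its rule at stage $h+1$ replaced by $\sigma$, and write $w_h^\sigma=w_h^{\pi^\sigma}$.

\begin{lemma}\label{lem:backup}
For every batch $\sD$, every $h\in[H]$ and every $\sigma\in\Pi_{h+1}$,
\[
\big|\ip{v_h(\sD)}{w_h^\sigma}-T_h(\sD,\sigma,w_{h+1}^\circ)\big|\le\alpha.
\]
\end{lemma}

\begin{proof}
Let $\mu\in\Pi$ be the policy that generated $\sD$, and let $\mu'\in\Pi$ be $\mu$ with its rule at stage $h+1$ replaced by $\sigma$. The process $(X_h,I_h,U_h)$ is a Markov chain under any FSC. Hence, with $\cQ_{H+1}=0$,
\[
\bE^\mu\big[\cQ_h^{\pi^\sigma}(X_h,I_h,U_h)\big]=\bE^\mu[r_h]+\bE^{\mu'}\big[\cQ_{h+1}^{\pi^\circ}(X_{h+1},I_{h+1},U_{h+1})\big].
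\]
By Definition~\ref{def:bias}, the left side is within $\bar\ell$ of $\bE^\mu\ip{w_h^\sigma}{\psi_h(U_h,I_h)}$. The last term is within $\bar\ell$ of
\[
\bE^{\mu'}\ip{w_{h+1}^\circ}{\psi_{h+1}(U_{h+1},I_{h+1})}=\bE^{\mu}\ip{w_{h+1}^\circ}{\psi_{h+1}(\sigma,I_{h+1})}.
\]
Passing to empirical means adds at most $\alpha_0$.
\end{proof}

\begin{lemma}\label{lem:cut}
Suppose that a cut $g$ is appended to $\cG_h$ while $|\cD_h|<K$, and let $(\pi,w)$ be the pair selected in that iteration. Then $\|\nabla g\|\le2\sqrt K$, and
\[
|g(w_{h+1}^\circ)|\le3\sqrt K\alpha,\qquad |g(w_{h+1})|>12K\alpha-2\sqrt K\alpha.
\]
\end{lemma}

\begin{proof}
Let $v=v_h(\sD)$ and $e=\lambda\Sigma^{-1}v$. By the definitions of $\Sigma$ and $c_{\sD'}$,
\[
v=\sum_{\sD'}c_{\sD'}v_h(\sD')+e,\qquad \sum_{\sD'}c_{\sD'}^2+\frac{\|e\|^2}{\lambda}=\|v\|_{\Sigma^{-1}}^2\le1.
\]
Thus $\sum_{\sD'}|c_{\sD'}|\le\sqrt K$ and $\|e\|\le\alpha_0/R$. The features have norm at most one, so $\|\nabla g\|\le1+\sqrt K\le2\sqrt K$.

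Apply Lemma~\ref{lem:backup} with $\sigma=\pi_{h+1}$ to $\sD$ and to each $\sD'\in\cD_h$. This gives
\[
|g(w_{h+1}^\circ)|\le|\ip{e}{w_h^\sigma}|+(1+\sqrt K)\alpha\le3\sqrt K\alpha.
\]
For the selected critic we have the identity
\[
g(w_{h+1})=\ip{e}{w_h}-\cE_h(\sD,\pi,w)+\sum_{\sD'}c_{\sD'}\cE_h(\sD',\pi,w).
\]
The middle term exceeds $12K\alpha$ in absolute value because the test failed. The first term is at most $\alpha$ in absolute value, and the last is at most $\sqrt K\alpha$ by \eqref{eq:constraints}.
\end{proof}

\paragraph{Number of iterations.}
We claim that no list reaches length $K$. Otherwise, consider the first list that does. Lemma~\ref{lem:cut} applies to every cut created up to that moment. The list cannot be one of the $\cD_h$, by Lemma~\ref{lem:potential} and the rule for appending batches. So suppose that it is $\cG_h=(g_1,\ldots,g_K)$.

Let $x_t=\nabla g_t$, and define $\Sigma_t$ as in Lemma~\ref{lem:potential}. Fix $t$, let $w$ be the critic selected when $g_t$ was created, and put $\Delta=w_{h+1}-w_{h+1}^\circ$. For $s<t$, both $|g_s(w_{h+1})|$ and $|g_s(w_{h+1}^\circ)|$ are at most $3\sqrt K\alpha$, so $|\ip{x_s}{\Delta}|\le6\sqrt K\alpha$. Therefore
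\[
\|\Delta\|_{\Sigma_{t-1}}^2\le4\lambda R^2+36K^2\alpha^2\le(7K\alpha)^2.
\]
On the other hand, Lemma~\ref{lem:cut} gives $|\ip{x_t}{\Delta}|>12K\alpha-5\sqrt K\alpha\ge7K\alpha$. By the Cauchy--Schwarz inequality, $\|x_t\|_{\Sigma_{t-1}^{-1}}>1$ for every $t$. This contradicts Lemma~\ref{lem:potential} and proves the claim.

Lemma~\ref{lem:backup} with $\sigma=\pi_{h+1}^\circ$, together with Lemma~\ref{lem:cut}, shows that $(\pi^\circ,w^\circ)$ always satisfies \eqref{eq:constraints}. Line~\ref{line:opt} is thus always feasible, and the algorithm returns within $2H(K-1)+1$ iterations. Including $\sD_0$, it uses at most $2HKN$ episodes, which is the stated bound.

\paragraph{Value of the output.}
Let $(\pi,w)$ be the last selected pair. By optimism, concentration and Definition~\ref{def:bias},
\[
\bE\ip{w_1}{\psi_1(\pi_1,I_1)}\ge\bE\ip{w_1^\circ}{\psi_1(\pi_1^\circ,I_1)}-2\alpha_0\ge\cV(\pi^\circ)-2\alpha.
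\]
Under $\pi$, the expected temporal differences telescope:
\[
\bE\ip{w_1}{\psi_1(\pi_1,I_1)}-\cV(\pi)=\sum_{h=1}^H\bE^\pi\big[\ip{w_h}{\psi_h(U_h,I_h)}-r_h-\ip{w_{h+1}}{\psi_{h+1}(\pi_{h+1},I_{h+1})}\big].
\]
The last test was passed, so each summand is at most $12K\alpha+\alpha_0$. Hence $\cV(\pi^\circ)-\cV(\pi)\le15HK\alpha=\epsilon+30HK\bar\ell$. \qed

\subsection{Proof of Theorem~\ref{thm:loglinear}}\label{app:loglinear}
For a log-linear $\pi$, let $w_h^\pi$ now attain the minimum in the definition of $\lapp$. We choose it to depend only on $\pi_{h+1},\ldots,\pi_H$. The choice $w=0$ has error at most one, so $|\ip{w_h^\pi}{\psi_h}|\le2$ and $w_h^\pi\in\cW_h$. Under an admissible policy $\mu$, the control $U_h$ is independent of $X_h$ given $\cH_h$. Since $\cQ_h^\pi$ takes values in $[0,1]$, it follows that
\begin{equation}\label{eq:bias}
\Big|\bE^\mu\big[\cQ_h^\pi(X_h,I_h,U_h)-\ip{w_h^\pi}{\psi_h(U_h,I_h)}\big]\Big|\le\einf+\lapp\le\bar\ell.
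\end{equation}

Let $\mathcal N$ be an $\epsilon/(8H)$-net of the ball of radius $R$ with $|\mathcal N|\le(1+16RH/\epsilon)^d$, and let $\beta=4H\log|\bU|/\epsilon$. Let $\Pi_h$ consist of the log-linear rules with parameter $\beta v$ for $v\in\mathcal N$. By \eqref{eq:bias}, $\ell(\Pi)\le\bar\ell$. In view of Theorem~\ref{thm:general}, it suffices to find $\pi\in\Pi$ with $\cV^*-\cV(\pi)\le\epsilon/2+2H\bar\ell$.

Define $\pi$ backwards in time. Given $\pi_{h+1},\ldots,\pi_H$, let $v\in\mathcal N$ be nearest to $w_h^\pi$, and let $\pi_h$ have parameter $\beta v$. The mean of a function under its softmax distribution at inverse temperature $\beta$ is within $\beta^{-1}\log|\bU|$ of its maximum. Thus, for every $i$,
\begin{equation}\label{eq:greedy}
\ip{w_h^\pi}{\psi_h(\pi_h,i)}\ge\max_u\ip{w_h^\pi}{\psi_h(u,i)}-\frac{\epsilon}{2H}.
\end{equation}
Let $\mu^h$ follow an optimal admissible policy at stages $1,\ldots,h$ and follow $\pi$ afterwards. The policies $\mu^h$ and $\mu^{h-1}$ agree before stage $h$, so
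\[
\cV(\mu^h)-\cV(\mu^{h-1})=\bE^{\mu^h}\big[\cQ_h^\pi(X_h,I_h,U_h)\big]-\bE^{\mu^{h-1}}\big[\cQ_h^\pi(X_h,I_h,U_h)\big]\le2\bar\ell+\frac{\epsilon}{2H},
\]
by \eqref{eq:bias} and \eqref{eq:greedy}. Summing over $h$ completes the proof. \qed

\section{Encrypted Menus}\label{app:menus}

The auxiliary notation of Appendices~\ref{app:menus} and \ref{app:hard} is independent of that of Appendix~\ref{app:upper}. Given $c$, fix the constants $k=212c^2$ and $k'=1+k(k+1)/2$. All inequalities below are asserted for $n$ large in terms of $k$. Set
\[
L=2n^{k^2},\qquad C=n^{k^2/2},\qquad \omega=n^{-k},\qquad \eta=\frac{\omega^4}{k'},\qquad G=n^{7k},\qquad q=4G.
\]
In this appendix, $\vs\in\{-n,\ldots,n\}^n$ is an arbitrary fixed secret and $\vv=(-\vs,1)\in\bR^{n+1}$.

\subsection{Points and Menus}
Given $(\va,b)\in\mathbb{Z}_{2L}^{n+1}$, represent $\va$ in $\{-L,\ldots,L-1\}^n$. Write $b\equiv b'+Lo\pmod{2L}$, with an integer $b'\in[-L/2,L/2)$ and a bit $o$. We call $\vy=(\va,b')/L\in[-1,1]^{n+1}$ the \emph{point} of the pair. If the pair is uniform, then $o$ is a uniform bit independent of $\vy$.

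If the pair is an LWE sample with secret $\vs$ and error $e$, then $b'-\ip{\va}{\vs}-e=Lz$ for an integer $z$, and
\begin{equation}\label{eq:level}
\ip{\vy}{\vv}=z+e/L,\qquad o\equiv z\pmod2,\qquad |z|\le n^2+1.
\end{equation}
A \emph{cloud} $\vY=(\vy_1,\ldots,\vy_k)$ consists of the points of $k$ independent samples. We write $o_1$ for the bit of the first sample. A cloud of LWE samples is \emph{flat} if $z_1=\cdots=z_k=0$, and in that case $o_1=0$. Let $f=f(\vs)$ be the probability that the cloud is flat.

\begin{lemma}\label{lem:flat}
We have $f\ge(4n^2)^{-k}$, and $f$ can be computed from $\vs$ in polynomial time.
\end{lemma}

\begin{proof}
We have $z=0$ exactly when $\ip{\va}{\vs}+e\in[-L/2,L/2)$. Add to $\va$ an independent uniform vector in $[0,1)^n$, to obtain a vector $\va'$ uniform in $[-L,L)^n$. Since $n^2+n<L/4$, the event $|\ip{\va'}{\vs}|\le L/4$ implies $z=0$. The variable $\ip{\va'}{\vs}$ is symmetric, log-concave and supported in $[-n^2L,n^2L]$. This event therefore has probability at least $1/(4n^2)$. Finally, the law of $\ip{\va}{\vs}+e$ is a convolution of $n+1$ explicit distributions on a polynomial range of integers, so it can be computed exactly.
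\end{proof}

In particular,
\begin{equation}\label{eq:G}
\frac{10n^4}{\eta f}\le\frac{G}{4n}.
\end{equation}

The \emph{mask} of $\vY$ is the list of the $k'$ matrices
\[
0\qquad\text{and}\qquad(\vy_i+\vy_j)(\vy_i+\vy_j)^\top,\quad1\le i\le j\le k.
\]
Let $\bar\Gamma$ be their average. Let $E$ be the matrix whose only nonzero entry is a one in position $(n+1,n+1)$. For a bit $o$, the list $\mathsf{Menu}(\vY,o)$ consists of $C$ copies of each mask matrix, followed by one \emph{special} matrix $\bar\Gamma+o\eta E$.

The \emph{worth} of a matrix $\Gamma$ is $\vv^\top\Gamma\vv$. We have $\vv^\top E\vv=1$ and $|\ip{\vy_i}{\vv}|\le n^2+1/2$. In a flat cloud, $|\ip{\vy_i}{\vv}|\le n/L$, and $4n^2/L^2\le\eta/C$. This gives two facts.
\begin{enumerate}[label=(W\arabic*)]
\item Every entry of every menu has worth in $[0,10n^4]$.\label{W1}
\item If $\vY$ is flat, the mask matrices and $\bar\Gamma$ have worth at most $\eta/C$, and $\bar\Gamma+\eta E$ has worth in $[\eta,(1+1/C)\eta]$.\label{W2}
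\end{enumerate}

\subsection{Non-Flat Clouds Hide the Special Matrix}

\begin{lemma}\label{lem:mask}
For every fixed $\Theta\in\bR^{(n+1)\times(n+1)}$, a cloud of LWE samples satisfies
\[
\bP\Big(\vY\text{ is not flat, and }\ \ip{\Theta}{\bar\Gamma+\eta E}>\max_{\Gamma\text{ in the mask}}\ip{\Theta}{\Gamma}\Big)\le\frac1C.
\]
\end{lemma}

\begin{proof}
We may take $\Theta$ symmetric. The event is empty unless $\ip{\Theta}{E}>0$, so we may rescale to $\ip{\Theta}{E}=1$. On the event, the maximum of the $k'$ numbers $\ip{\Theta}{\Gamma}$ exceeds their average by less than $\eta$. They therefore lie in an interval of length less than $k'\eta=\omega^4$. One of them is zero, so all are less than $\omega^4$ in absolute value. By polarization,
\begin{equation}\label{eq:small}
|\vy_i^\top\Theta\vy_j|<\omega^4\qquad\text{for all }i,j\in[k].
\end{equation}

We change coordinates. For a point $\vy$, let $\vx=\va/L$ and $\zeta=\ip{\vy}{\vv}$, so that $\vy=(\vx,\zeta+\ip{\vs}{\vx})$. There are a symmetric matrix $A$ and a vector $\mathbf g$, depending only on $\Theta$ and $\vs$, such that
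\begin{equation}\label{eq:bilinear}
\vy_i^\top\Theta\vy_j=\ip{A\vx_i+\zeta_i\mathbf g}{\vx_j}+\big(\ip{\mathbf g}{\vx_i}+\zeta_i\big)\zeta_j.
\end{equation}

We use the following small-ball estimate. If $t>0$, $\|\mathbf u\|_\infty\ge t$ and $u_0\in\bR$, then
\begin{equation}\label{eq:smallball}
\bP\big(|\ip{\mathbf u}{\vx}+u_0\zeta|\le\omega t\big)\le(2n^2+3)\Big(\omega+\frac1{2L}\Big)\le8n^2\omega.
\end{equation}
To prove it, take a union bound over the $2n^2+3$ possible values of $z$ in \eqref{eq:level}. For each fixed value, substitute it in $\zeta=z+e/L$, and condition on $e$ and on all coordinates of $\vx$ except one where $\mathbf u$ is largest in absolute value. The remaining coordinate is uniform on $2L$ points with spacing $1/L$, and it must fall in a fixed interval of length at most $2\omega$.

Call an index $i$ \emph{steep} if $\|A\vx_i+\zeta_i\mathbf g\|_\infty\ge\omega^3$. Condition on $\vy_i$ and apply \eqref{eq:smallball} to the other $k-1$ points in \eqref{eq:bilinear}. The probability that \eqref{eq:small} holds and some index is steep is then at most $k(8n^2\omega)^{k-1}$. It remains to treat the case in which no index is steep.

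Suppose first that some entry of $A$ is at least $\omega^2$ in absolute value. Applying \eqref{eq:smallball} to its row shows that the probability of having no steep index is at most $(8n^2\omega)^k$.

Suppose instead that all entries of $A$ are less than $\omega^2$ in absolute value. A non-flat cloud has an index $i$ with $|\zeta_i|\ge1/2$. If this index is not steep, then $\|\zeta_i\mathbf g\|_\infty\le\omega^3+n\omega^2\le2n\omega^2$, and hence
\[
\vy_i^\top\Theta\vy_i=\zeta_i^2+2\zeta_i\ip{\mathbf g}{\vx_i}+\vx_i^\top A\vx_i\ge\frac14-5n^2\omega^2.
\]
This contradicts \eqref{eq:small}.

In both cases the total probability is at most $(k+1)(8n^{2-k})^{k-1}\le n^{-k^2/2}$.
\end{proof}

\subsection{Softmax Choices from a Menu}
Fix matrices $\Theta_1,\ldots,\Theta_q$ and an index $j^*\in[q]$. Given $\mathsf{Menu}(\vY,o)=(\Gamma_\iota)_\iota$, draw a pair $(j,\iota)$ with probability proportional to $\exp\ip{\Theta_j}{\Gamma_\iota}$. Let $\phi(\vY,o)$ be the expectation of $\mathbf 1\{j=j^*\}\,\vv^\top\Gamma_\iota\vv$ under this draw. For a cloud of LWE samples, define
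\begin{equation}\label{eq:tau}
\tau=\frac{\bE[\phi(\vY,1)\,|\,\vY\text{ flat}]}{\eta},\qquad
\tau'=\frac{\bE[\phi(\vY,1-o_1)-\phi(\vY,o_1)]}{\eta f}.
\end{equation}
The first number is the normalized gain from an open offer, and the second is the normalized gain from an encrypted one.

\begin{lemma}\label{lem:transmission}
For all $\Theta_1,\ldots,\Theta_q$ and $j^*$, we have $0\le\tau\le1+1/C$ and $|\tau-\tau'|\le6G^2/C$.
\end{lemma}

\begin{proof}
The bounds on $\tau$ follow from \ref{W1} and \ref{W2}. Since $o_1=0$ on flat clouds,
\[
|\tau-\tau'|\le\frac{\bE[\phi(\vY,0)\,|\,\vY\text{ flat}]}{\eta}
+\frac{\bE\big[|\phi(\vY,1)-\phi(\vY,0)|\,\mathbf 1\{\vY\text{ not flat}\}\big]}{\eta f}.
\]
The first term is at most $1/C$ by \ref{W2}.

Apply Lemma~\ref{lem:mask} to each $\Theta_j$. Outside an event of probability at most $q/C$, a non-flat cloud has the following property: for each $j$, the logit of $\bar\Gamma+\eta E$ is at most that of some mask matrix. The same is always true of the average $\bar\Gamma$. Each mask matrix occurs $C$ times, so for either value of $o$, the special entry is drawn with total probability at most $1/C$. Given that it is not drawn, the law of $(j,\Gamma_\iota)$ does not depend on $o$. The two laws are therefore within $1/C$ in total variation, and $|\phi(\vY,1)-\phi(\vY,0)|\le10n^4/C$ by \ref{W1}. On the exceptional event the difference is at most $10n^4$. Using \eqref{eq:G},
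\[
|\tau-\tau'|\le\frac1C+\frac{10n^4}{\eta f}\cdot\frac{1+q}{C}\le\frac{6G^2}{C}.\qedhere
\]
\end{proof}

\section{The Hard Instances: Proof of Theorem~\ref{thm:hard}}\label{app:hard}

\subsection{Construction}
Let $m=12nG$ and $M=4mG$. An episode has rounds $t=0,1,\ldots,n$. Round $0$ has $m$ stages and every other round has $M$ stages, so $H=m+nM$.

A member of $\mathfrak M_n$ is specified by secrets $\vs_1,\ldots,\vs_n\in\{-n,\ldots,n\}^n$ and by a hidden index $j_h\in[q]$ for each stage $h$. Let $\vv_t=(-\vs_t,1)$ and $f_t=f(\vs_t)$, and put
\[
W_0=\frac GmE,\qquad W_t=\frac{\vv_t\vv_t^\top}{\eta f_tm}\quad(t\ge1).
\]

\paragraph{Controls and scores.}
The control set is $\bU=[q]\times[k'C+1]$. Each stage displays a list $(\Gamma_\iota)_\iota$ of $k'C+1$ matrices. At stage $h$ of round $t$, the control $(j,\iota)$ has \emph{score} $\mathbf 1\{j=j_h\}\ip{W_t}{\Gamma_\iota}$. Let $S_t$ be the total score of round $t$. Scores are not displayed. The only reward is $S_n/(2G)$, paid at the last stage.

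\paragraph{Types of stages.}
Each stage has one of four types. The clouds in round $t$ are built from fresh LWE samples with secret $\vs_t$.
\begin{itemize}[leftmargin=*]
\item At a \emph{guess} stage, all displayed matrices equal $E$.
\item At an \emph{idle} stage, all displayed matrices are zero.
\item A \emph{cipher} stage displays $\mathsf{Menu}(\vY,o_1\oplus\beta)$, where $\beta$ is an independent Bernoulli$(p_t)$ bit.
\item A \emph{bonus} stage displays $\mathsf{Menu}(\vY,1)$, where $\vY$ is conditioned to be flat.
\end{itemize}
A \emph{hit} is a guess or cipher stage at which $j=j_h$. The episode starts \emph{closed}. It becomes \emph{open} at the end of the first round with more than $6n$ hits, and then stays open.

\paragraph{Rounds.}
Round $0$ consists of guess stages, and $\xi_0=1$. At the start of round $t\ge1$, let $\xi_t$ be $\xi_{t-1}$ times an independent uniform bit.
\begin{itemize}[leftmargin=*]
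\item If the episode is closed, let $p_t=2S_{t-1}$ and $F_t=0$.
\item If it is open, let $p_t=0$, and round $mf_tS_{t-1}$ randomly to an adjacent integer $F_t$ with the same mean.
\end{itemize}
The round consists of $\xi_tm$ cipher stages, $F_t$ bonus stages and $M-\xi_tm-F_t$ idle stages, in uniformly random order. The order, the bit $\xi_t$ and the open or closed status are announced at the start of the round.

The state is the transcript of all announcements, displayed lists and controls so far. The state space consists of the transcripts that can occur. For a fixed member of $\mathfrak M_n$, the scores are functions of the transcript, so this is a finite, fully observed MDP. The next lemma shows that it is well defined.

\begin{lemma}\label{lem:welldefined}
We have $0\le S_t\le2G$ for all $t$. If the episode is closed at the end of round $t$, then $S_t\le1/2$ and $\xi_tS_t=S_t$. Consequently $p_t\in[0,1]$, $\xi_tm+F_t\le M$, and the reward lies in $[0,1]$.
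\end{lemma}

\begin{proof}
All scores are nonnegative. A guess stage scores at most $G/m$. By \ref{W1} and \eqref{eq:G}, a cipher stage scores at most $G/(4nm)$.

If the episode is closed at the end of round $t$, that round had no bonus stages and at most $6n$ hits. Hence $S_t\le6nG/m=1/2$. If also $\xi_t=0$, the whole round was idle and $S_t=0$.

In general $F_t\le mf_tS_{t-1}+1$, and a bonus stage scores at most $(1+1/C)/(f_tm)$ by \ref{W2}. Since $1/(f_tm)\le G/(4n)$, we obtain
\[
S_t\le(1+1/C)\big(S_{t-1}+G/(2n)\big).
\]
Together with $S_0\le G$ and $(1+1/C)^n\le4/3$, this gives $S_t\le2G$.
\end{proof}

\paragraph{Features.}
The \emph{record} of a round is an array with one $(n+1)\times(n+1)$ slot for each pair consisting of a position in $[M]$ and an index $j\in[q]$. The control $(j,\iota)$ writes $\Gamma_\iota$ into the slot of the current position and $j$. Unused slots are zero. For a position $i$ of the current round, let $\mathsf c_i$ indicate a guess or cipher stage, and let $\mathsf b_i$ indicate a bonus stage. The feature vector of a state and a control in round $t$ lists:
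\begin{enumerate}[label=(\alph*)]
\item the record of round $t$ so far, including the current control;
\item the bit $\xi_t$, and the indicators $\mathsf c_i$ and $\mathsf b_i$ for all positions $i$;
\item for each position $i$, the record of round $t-1$ multiplied by $\mathsf c_i\mathbf 1\{\text{round }t\text{ started closed}\}$. These entries are zero for $t=0$.
\end{enumerate}
All entries are at most $5$ in absolute value. We divide the vector by $5\sqrt d$ and take $R=5d$. The features are computed from the transcript in polynomial time, without the secrets or the hidden indices. We have $d=\Theta(M^2qn^2)=\Theta(n^4G^5)$ and $H=\Theta(n^2G^2)$, so
\begin{equation}\label{eq:sizes}
dHR\le n^{90k},\qquad|\bU|\le n^{8k}C.
\end{equation}

\subsection{Linearity of the Action Values: Part (i)}
Fix a log-linear policy. At stage $h$, the control affects only the slots of the current position in (a). Hence there are matrices $\Theta_{h,1},\ldots,\Theta_{h,q}$, determined by $\theta_h$, such that $(j,\iota)$ is drawn with probability proportional to $\exp\ip{\Theta_{h,j}}{\Gamma_\iota}$. The choice thus depends on the state only through the displayed list.

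Consider position $i$ of a round $t\ge1$. Let $\phi_i$, $\tau_i$ and $\tau_i'$ be as in \eqref{eq:tau}, with the secret $\vs_t$ and with the matrices and hidden index of that stage. Put $\sigma_i=\bE[\phi_i(\vY,o_1)]/(\eta f_tm)\in[0,G/m]$. The expected score at this position is $\sigma_i+p_t\tau_i'/m$ at a cipher stage, and $\tau_i/(f_tm)$ at a bonus stage. Given the transcript before its list is displayed, the expected score is therefore
\begin{equation}\label{eq:score}
\mathsf c_i\sigma_i+\mathsf c_ip_t\frac{\tau_i'}{m}+\mathsf b_i\frac{\tau_i}{f_tm}.
\end{equation}
In round $0$, the expected score is $\mathsf c_i\sigma_i$ for a constant $\sigma_i\in[0,G/m]$.

\paragraph{From one round to the next.}
Let $\bE_t$ denote expectation given the transcript at the end of round $t$. The order of the stages is uniform, so $\bE_{t-1}[\mathsf c_i]=\xi_{t-1}m/(2M)$. If round $t$ starts closed, then $\mathsf b_i=0$, and Lemma~\ref{lem:welldefined} gives $\bE_{t-1}[\mathsf c_ip_t]=mS_{t-1}/M$. If it starts open, then $p_t=0$ and $\bE_{t-1}[\mathsf b_i]=mf_tS_{t-1}/M$.

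Let $\bar\sigma_t$, $\bar\tau_t$ and $\bar\tau_t'$ be the averages of $\sigma_i$, $\tau_i$ and $\tau_i'$ over the $M$ positions of round $t$. Summing \eqref{eq:score} yields
\[
\bE_{t-1}[S_t]=\frac{m\bar\sigma_t}{2}\,\xi_{t-1}+
\begin{cases}
\bar\tau_t'\,S_{t-1}&\text{if round $t$ starts closed},\\
\bar\tau_t\,S_{t-1}&\text{if it starts open}.
\end{cases}
\]
In the closed case $S_{t-1}\le1/2$. By Lemma~\ref{lem:transmission}, we have in both cases
\begin{equation}\label{eq:recursion}
\Big|\bE_{t-1}[S_t]-\bar\tau_tS_{t-1}-\frac{m\bar\sigma_t}{2}\,\xi_{t-1}\Big|\le\frac{3G^2}{C},\qquad\bE_{t-1}[\xi_t]=\frac{\xi_{t-1}}2.
\end{equation}

Define deterministic coefficients by $A_n=1/(2G)$, $A_n'=0$ and
\[
A_{t-1}=A_t\bar\tau_t,\qquad A_{t-1}'=\tfrac12\big(A_t'+A_tm\bar\sigma_t\big).
\]
Then $0\le A_t\le(1+1/C)^n/(2G)\le1/G$, and hence $0\le A_t'\le1$. Backward induction with \eqref{eq:recursion} gives, for every transcript,
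\begin{equation}\label{eq:endvalue}
\Big|\bE_t\Big[\frac{S_n}{2G}\Big]-A_tS_t-A_t'\xi_t\Big|\le\frac{3(n-t)G}{C}.
\end{equation}

\paragraph{Within a round.}
Take any state and control at a stage $h$ of round $t$. By \eqref{eq:endvalue}, their action value is within $3nG/C$ of
\begin{equation}\label{eq:linear}
A_t\,\bE[S_t\,|\,\text{state and control}]+A_t'\xi_t.
\end{equation}
The conditional expectation is the score collected so far in the round, including the current control, plus the sum of \eqref{eq:score} over the later positions.

The score so far is linear in the features (a). The terms $\mathsf c_i\sigma_i$ and $\m000b_i\tau_i/(f_tm)$, as well as $\xi_t$, are linear in the features (b). Finally, $\mathsf c_ip_t=2\mathsf c_i\mathbf 1\{\text{round }t\text{ started closed}\}S_{t-1}$ is linear in the features (c). Thus \eqref{eq:linear} is a linear function of the features, and its coefficients depend only on the MDP, the policy and $h$.

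By \eqref{eq:G}, the number $1/(f_tm)$ and all entries of the matrices $W_t$ are at most one in absolute value. Also $|\tau_i|,|\tau_i'|\le2$ and $A_t\le1/G$. Hence every coefficient is at most one in absolute value before the features are normalized. After normalization, the coefficient vector has norm at most $5d=R$. We conclude that $\lapp\le3nG/C\le n^{8k}/C$. By \eqref{eq:sizes} and the choice $k=212c^2$,
\[
\lapp\cdot(dHR)^c\,|\bU|^{1-1/c}\le n^{16k+90kc-k^2/(2c)}\le1.
\]
This proves (i).

\subsection{A Policy with Large Value: Part (ii)}
At stage $h$ of round $t$, take $\Theta_{h,j_h}=\varrho W_t$, and take $\Theta_{h,j}=0$ for all other $j$. As $\varrho\to\infty$, this log-linear policy converges to one that always chooses a control of maximal score. Its value converges as well, because the MDP is finite.

The limiting policy makes $m>6n$ hits in round $0$, so $S_0=G$ and the episode becomes open. By \ref{W2}, it scores at least $1/(f_tm)$ at each bonus stage. Thus $\bE_{t-1}[S_t]\ge\bE_{t-1}[F_t]/(f_tm)=S_{t-1}$. Its value is therefore at least $G/(2G)=1/2$.

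\subsection{Reduction from LWE: Part (iii)}
Draw the secrets $\vs_t\sim\chi_n^{\otimes n}$ and uniform indices $j_h$, all independently. Run the learner, and then run its output policy for one more episode. The whole experiment takes polynomial time and uses at most $T=\mathrm{poly}(n)$ episodes.

Let $\mathcal B$ be the event that in some episode a round has more than $6n$ hits or $\xi_n=1$. Stop the experiment as soon as $\mathcal B$ occurs. Until then every episode is closed, there are no bonus stages, and round $n$ is idle. In particular, all rewards are zero. The expected value of the output policy is thus at most $\bP(\mathcal B)$, and it suffices to show that this probability is negligible.

For $t=0,\ldots,n$, let $\mathsf{Hyb}_t$ be the same experiment with one change. In rounds $t+1,\ldots,n$ of every episode, each cipher stage displays $\mathsf{Menu}(\vY,o_1)$ built from fresh \emph{uniform} pairs. The real experiment is $\mathsf{Hyb}_n$.

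\paragraph{The hybrid $\mathsf{Hyb}_0$.}
Until $\mathcal B$ occurs, $\mathsf{Hyb}_0$ coincides with an experiment that never stops, never opens, pays zero reward and uses uniform pairs in all rounds. In that experiment, the entire interaction is independent of the indices $j_h$. Condition on the interaction. In any one round of any one episode, the number of hits is then binomial with at most $m$ trials and success probability $1/q$. Since $m/q=3n$, the Chernoff bound shows that it exceeds $6n$ with probability at most $e^{-n}$. Also $\bP(\xi_n=1)=2^{-n}$ in each episode. Therefore
\begin{equation}\label{eq:hyb0}
\bP_{\mathsf{Hyb}_0}(\mathcal B)\le T\big((n+1)e^{-n}+2^{-n}\big).
\end{equation}

\paragraph{The distinguisher.}
Suppose that we are given a supply of pairs that are either all LWE samples or all uniform. Choose $t$ uniformly in $[n]$. Sample all the indices $j_h$ and the secrets $\vs_1,\ldots,\vs_{t-1}$, and compute $f_1,\ldots,f_{t-1}$ by Lemma~\ref{lem:flat}. Simulate the experiment as follows.
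\begin{itemize}[leftmargin=*]
\item Rounds before $t$ use LWE samples generated with the known secrets.
\item In round $t$, each cipher stage takes $k$ fresh pairs from the supply and displays $\mathsf{Menu}(\vY,o_1\oplus\beta)$, where $\beta$ is Bernoulli$(p_t)$.
\item Later rounds use uniform pairs.
\end{itemize}
Output whether $\mathcal B$ occurs.

The simulation needs only $p_1,\ldots,p_t$. These are determined by $S_0,\ldots,S_{t-1}$, which involve only the known secrets. The event $\mathcal B$ can be checked from the indices and the bits $\xi_n$. Hence the simulation runs in polynomial time, with an exponentially small error from sampling with rational probabilities.

If the supply consists of LWE samples, we have simulated $\mathsf{Hyb}_t$. If it is uniform, then $o_1\oplus\beta$ is a uniform bit independent of $\vY$ and of the past, so we have simulated $\mathsf{Hyb}_{t-1}$. Up to the sampling error, the advantage of the distinguisher is
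\[
\tfrac1n\big|\bP_{\mathsf{Hyb}_n}(\mathcal B)-\bP_{\mathsf{Hyb}_0}(\mathcal B)\big|.
\]
This is negligible by Assumption~\ref{ass:lwe} with $\kappa=k^2$. Together with \eqref{eq:hyb0}, it shows that $\bE[\cV(\widehat\pi)]$ is negligible on average over $\mathfrak M_n$. This proves (iii).

\subsection{The Discounted Case}
Start from the family constructed for $2c$. After stage $H$, move to an absorbing state with zero features and zero reward, and let $\gamma=1-1/H$. Place the features of different stages in disjoint blocks of $\bR^{dH}$. Stationary log-linear policies for these features then act at stages $1,\ldots,H$ exactly as the policies $\pi_\theta$ do.

The only reward is paid at stage $H$, so discounting multiplies the action values at stage $h$ by $\gamma^{H-h}$. With the norm bound $R\sqrt H$, the approximation error does not increase. The product of dimension, horizon and norm becomes $dH^{5/2}R\le(dHR)^2$, so (i) holds with $c$. All values are multiplied by $\gamma^{H-1}\in[1/e,1]$, which gives (ii) with $1/(2e)$. Finally, trajectories of the discounted MDP can be simulated from episodes of the original one, and so can samples from its discounted visitation distributions. Hence (iii) holds as well. \qed

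% Correction: in Appendix C.2, paragraph "Within a round", read "\m000b_i" as "\mathsf b_i".
\end{document}
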